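\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\PT}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\WC}{\mathrm{WC}}
\newcommand{\RC}{\mathrm{RC}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\Sat}{\mathrm{Sat}}
\newcommand{\First}{\mathit{First}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\Off}{\mathit{Off}}
\newcommand{\Sync}{\mathit{Sync}}
\newcommand{\Need}{\mathit{Need}}
\newcommand{\Pick}{\mathit{Pick}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\True}{\mathit{True}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Lab}{\mathit{Lab}}
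\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Lt}{\mathit{Lt}}
\newcommand{\Amb}{\mathit{Amb}}
\newcommand{\Node}{\mathit{Node}}
\newcommand{\Audit}{\mathit{Audit}}
\newcommand{\Run}{\mathit{Run}}
\newcommand{\Ga}{\Gamma_{\mathrm{audit}}}
\newcommand{\Gr}{\Gamma_{\mathrm{run}}}
\newcommand{\Gb}{\Gamma_{\mathrm{both}}}

\begin{document}

\title{No Dichotomy for Repair Checking and Query Entailment\\
with TGDs under Tuple-Deletion Semantics, Unless P\,=\,NP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which data complexities a fixed set of tuple-generating dependencies (TGDs) can have under tuple-deletion semantics. For every level of a scale of limited-nondeterminism classes ranging from P to NP, we construct a weakly acyclic set of TGDs whose repair-checking problem is complete for the complement of that level. The set consists of full TGDs and one unary inclusion dependency. Consequently, unless $\PT=\NP$, repair checking has no P versus coNP-complete dichotomy, and its tractability is undecidable. The same holds for symmetric-difference repairs. For the entailment of a fixed fact under tuple deletions we determine all possible complexities: up to polynomial-time many-one equivalence, full TGDs yield every nontrivial language in coNP, and weakly acyclic TGDs yield every nontrivial language in $\Pi^p_2$.
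\end{abstract}

\section{Introduction}

\emph{Consistent query answering (CQA)} \cite{ABC99} gives a meaning to queries over a database that does not satisfy its constraints. It does so through \emph{repairs}. Under \emph{tuple-deletion semantics} \cite{CM05}, these are the inclusion-maximal consistent subsets of the database.

Marconi and Rosati \cite{MR22} determined the worst-case data complexity of reasoning with such repairs for several classes of dependencies. We consider three of their decision problems:
\begin{enumerate}
\item[(1)] \emph{repair checking}: is a given subset of the database a repair?
\item[(2)] \emph{instance checking}: does a fixed fact belong to every repair? This is the simplest case both of entailment in all repairs and of entailment in their intersection;
\item[(3)] \emph{weak consistency}: does a given subset of the database lie inside a consistent subset?
\end{enumerate}

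A worst-case result says that \emph{some} set of dependencies in a class is hard. The designer of a schema needs to know the complexity of \emph{one} set. The natural goal is thus a dichotomy theorem, stating that every fixed set is either tractable or as hard as NP. For repair checking with tuple-generating and equality-generating dependencies (TGDs and EGDs), this question goes back to the work of Afrati and Kolaitis \cite{AK09}.

We answer it in the negative, assuming $\PT\neq\NP$. The answer follows from unconditional results, summarized in Table~\ref{tab:results}. There, $\NP[g]$ is nondeterministic polynomial time restricted to $O(g(N)\log N)$ guessed bits, with $N$ polynomial in the input length. The function $g$ is any \emph{bound}: it is nondecreasing, computable in time polynomial in $N$, and satisfies $1\le g(N)\le N+1$.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|c|}
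\hline
Problem & TGDs & Complexities attained by fixed sets & Thm.\\
\hline
Weak consistency & weakly acyclic & $\NP[g]$-complete, for every bound $g$ & \ref{thm:wc}\\
\hline
Repair checking & weakly acyclic & $\coNP[g]$-complete, for every bound $g$ & \ref{thm:rc}\\
\hline
Instance checking & full & every nontrivial language in coNP & \ref{thm:ic}\\
\hline
Instance checking & weakly acyclic & every nontrivial language in $\Pi^p_2$ & \ref{thm:ic}\\
\hline
\end{tabular}
\caption{Data complexity results, up to polynomial-time many-one equivalence.}
\label{tab:results}
\end{table}

All our TGDs have one head atom, use predicates of arity at most two, and contain no constants or inequalities. In more detail:
\begin{itemize}
\item the first two rows need only one TGD that is not full, and it is a unary inclusion dependency. With full TGDs alone, both problems are in P \cite{SC10,MR22};
\item if $\PT\neq\NP$, some such set has a repair-checking problem that is neither in P nor coNP-hard, even under Turing reductions. Moreover, infinitely many degrees occur, and tractability is undecidable. All this also holds for symmetric-difference repairs (Corollary~\ref{cor:nodich});
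\item the last two rows match the known upper bounds, so they list all the complexities that instance checking can have;
\item the second row cannot be extended to all of coNP, unless deterministic and nondeterministic double-exponential time coincide (Proposition~\ref{pro:barrier}).
\end{itemize}

The difficulty lies in the upper bounds. An input need not be a well-formed encoding of anything: it may contain forged auxiliary facts, and it may lack any fact that a construction expects. A single family of malformed inputs that is NP-hard would ruin the result. TGDs cannot rule such inputs out, since the database of all facts over a nonempty set of constants satisfies every TGD.

For repair checking, we let the dependencies \emph{merge} existential choices instead of rejecting inputs. A chosen value affects other choices only after travelling along a walk in the database. The same walk serves as the clock of a Turing machine, which decides whether that choice remains independent. For instance checking, the queried fact switches on a test of the whole database. An input that passes the test offers either no relevant choice or all the intended ones.

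Section~\ref{sec:related} discusses related work, and Sections~\ref{sec:prelim} and~\ref{sec:repairs} give the definitions. Section~\ref{sec:lower} constructs the dependencies for the first two rows and proves the lower bounds. Sections~\ref{sec:wc} and~\ref{sec:rc} prove the matching upper bounds and their consequences. Section~\ref{sec:qe} treats instance checking, and Section~\ref{sec:concl} concludes.

\section{Related work}
\label{sec:related}

Repair checking can be coNP-complete for functional and inclusion dependencies \cite{CM05}, and for weakly acyclic TGDs with EGDs \cite{AK09}. It is tractable for full TGDs with denials \cite{SC10}. Query entailment under TGDs is analyzed in \cite{CFK12}. These results are extended to disjunctive dependencies with inequalities in \cite{MR22,MR24}. We take from \cite{MR22} the notion of weak consistency and the method of solving repair checking through it.

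Classifications of individual problems exist in restricted settings, such as self-join-free queries under primary keys \cite{KW17} and unary inclusion dependencies on one relation \cite{HH19}. Fontaine \cite{F15} and Lutz and Wolter \cite{LW15} showed that dichotomies for broader classes of CQA problems would imply the dichotomy for finite-domain constraint satisfaction. Such results show that a dichotomy is hard to prove, but they do not exclude one.

The usual way to exclude a dichotomy, due to Feder and Vardi \cite{FV98}, is to represent every problem in NP and apply Ladner's theorem \cite{L75}. We follow this plan for instance checking. For repair checking we use limited nondeterminism \cite{KF80,CC97} and apply Ladner's diagonalization to the bound $g$. Similar diagonalizations appear in \cite{BG08,CTW08}, and a variant for partially specified computations appears in \cite{HLPW17}. The simulation of a Turing machine by Datalog rules is standard \cite{DEGV01}.

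Weak consistency is a relational form of the sandwich problem for graphs. Bodirsky and Guzm\'an-Pro \cite{BGP25a} constructed a coNP-intermediate sandwich problem, using infinitely many forbidden subgraphs. In \cite{BGP25b} they study \emph{extensional ESO}, a logic that can express weak consistency. They show that, under a complexity assumption, it does not represent all of NP, and they conjecture that it expresses NP-intermediate problems. Proposition~\ref{pro:barrier} is an analogue of their barrier, and Corollary~\ref{cor:nodich} gives an intermediate problem defined by TGDs alone.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Databases and dependencies}

A \emph{database} is a finite set of facts. Predicates of arity $0$ are allowed. A \emph{TGD} is a sentence $\forall\bar x\,(\varphi(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y))$, whose \emph{body} $\varphi$ and \emph{head} $\psi$ are nonempty conjunctions of atoms without constants. We omit the universal quantifiers. Sets of TGDs are finite, and a database is \emph{consistent} with a set $\Sigma$ if it satisfies all its members.

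\subsection{Subclasses of dependencies}

A TGD is \emph{full} if $\bar y$ is empty. The \emph{closure} of a database $B$ under a fixed set of full TGDs is the least superset of $B$ that satisfies them. It is computable in polynomial time.

To define weak acyclicity \cite{FKMP05}, form a graph on the argument positions of the predicates. For each TGD and each variable $x$ occurring in both its body and its head, draw an edge from every body position of $x$ to every head position of $x$. Draw also a \emph{special} edge from every body position of $x$ to every position of an existential variable of that TGD. The set is \emph{weakly acyclic} if no cycle contains a special edge.

\subsection{Complexity classes}

Unless stated otherwise, reductions are polynomial-time many-one reductions. Two problems are \emph{equivalent} if each reduces to the other. A language is \emph{nontrivial} if neither it nor its complement is empty.

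\begin{definition}[Limited nondeterminism]
A \emph{bound} is a nondecreasing function $g:\mathbb N\to\mathbb N$ with $1\le g(n)\le n+1$ that is computable in time polynomial in $n$. A language $L$ is in $\NP[g]$ if there are a polynomial $p\ge2$ and a polynomial-time predicate $V$ such that, with $N=p(|z|)$,
\[
z\in L\iff V(z,\bar\jmath)\text{ holds for some }\bar\jmath\in\{1,\dots,N\}^{g(N)}.
\]
The class $\coNP[g]$ consists of the complements of these languages.
\end{definition}

Replacing $N$ by a power of $N$ absorbs constant factors. Hence $\NP[g]$ consists of the problems solvable in nondeterministic polynomial time with $O(g(N)\log N)$ guessed bits, for some $N$ polynomial in the input length. In particular, it is closed under reductions. The bounds $1$ and $n+1$ give P and NP. The bound $\lceil\log_2(n+2)\rceil$ gives the class $\beta_2\PT$ of problems solvable with $O(\log^2n)$ guessed bits.

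\section{Repairs and Decision Problems}
\label{sec:repairs}

\begin{definition}[Repairs]
A \emph{repair} of $\tup{\Sigma,\D}$ is a maximal subset of $\D$ consistent with $\Sigma$. A \emph{$\oplus$-repair} is a consistent database $J$ such that no consistent $J'$ satisfies $\D\oplus J'\subsetneq\D\oplus J$, where $\oplus$ is symmetric difference.
\end{definition}

\begin{definition}[Weak consistency \cite{MR22}]
A set $\D'\subseteq\D$ is \emph{weakly consistent} with $\tup{\Sigma,\D}$ if some $J$ with $\D'\subseteq J\subseteq\D$ is consistent with $\Sigma$.
\end{definition}

For a fixed set $\Sigma$ and a fixed fact $\alpha$, we study the following problems on databases over the predicates of $\Sigma$.
\begin{itemize}
\item $\WC(\Sigma)$: given $\D'\subseteq\D$, is $\D'$ weakly consistent with $\tup{\Sigma,\D}$?
\item $\RC(\Sigma)$: given $\D'\subseteq\D$, is $\D'$ a repair of $\tup{\Sigma,\D}$?
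\item $\RC^\oplus(\Sigma)$: given $J$ and $\D$, is $J$ a $\oplus$-repair of $\tup{\Sigma,\D}$?
\item $\IC(\Sigma,\alpha)$: given $\D$, is $\alpha$ \emph{entailed}, that is, contained in every repair of $\tup{\Sigma,\D}$?
\end{itemize}

\begin{proposition}
\label{pro:sym}
If $J\subseteq\D$, then $J$ is a $\oplus$-repair iff it is a repair. An arbitrary consistent $J$ fails to be a $\oplus$-repair iff one of the following holds:
\begin{itemize}
\item for some $\alpha\in\D\setminus J$, the set $(\D\cap J)\cup\{\alpha\}$ is weakly consistent with $\tup{\Sigma,\D\cup J}$;
\item for some $\alpha\in J\setminus\D$, the set $\D\cap J$ is weakly consistent with $\tup{\Sigma,(\D\cup J)\setminus\{\alpha\}}$.
\end{itemize}
\end{proposition}
\begin{proof}
We have $\D\oplus J'\subsetneq\D\oplus J$ iff $\D\cap J\subseteq J'\subseteq\D\cup J$ and $J'\neq J$. A set $J'$ in this interval differs from $J$ iff it contains a fact of $\D\setminus J$ or omits a fact of $J\setminus\D$.
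\end{proof}

\section{Lower bounds}
\label{sec:lower}

We first simulate Turing machines by full TGDs. We then define a set $\Sigma_g$ for each bound $g$ and prove its hardness.

\subsection{Running a machine along a walk}

A \emph{machine} $M$ is a deterministic Turing machine with one tape, whose cells are numbered $0,1,2,\dots$. It starts on cell $0$ in state $q_0$, never halts, and stays in place if it tries to move left from cell $0$. Some of its states are \emph{marked}.

The \emph{content} of a cell is a tape symbol or, for the scanned cell, a pair of a state and a symbol. A content is marked if it includes a marked state. The next content of a cell $i\ge1$ is a function $\delta$ of the contents of cells $i-1,i,i+1$. The next content of cell $0$ is a function $\delta_0$ of the contents of cells $0,1$.

Let $u=u_0\cdots u_\ell$ be a word over the input alphabet. For $t+i\le\ell$, let $\gamma_u(t,i)$ be the content of cell $i$ after $t$ steps on a tape that begins with $u$. It depends only on $u_0\cdots u_{t+i}$. We say that $M$ \emph{approves} $u$ if $\gamma_u(\ell,0)$ is marked.

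The set $\Pi_M$ consists of the following full TGDs, for all input letters $a$ and all contents $c,c_1,c_2,c_3$:
\begin{align}
&\First(x)\wedge K_a(x)\to T_{(q_0,a)}(x,x) \tag{m1}\\
&\First(x)\wedge T_c(x,y)\wedge S(y,y')\wedge K_a(y')\to T_a(x,y') \tag{m2}\\
&T_{c_1}(x,y_1)\wedge T_{c_2}(x,y_2)\wedge T_{c_3}(x,y_3)\wedge S(y_1,y_2)\wedge S(y_2,y_3)\wedge S(x,x')\notag\\
&\qquad\to T_{\delta(c_1,c_2,c_3)}(x',y_2) \tag{m3}\\
&\First(y_1)\wedge T_{c_1}(x,y_1)\wedge T_{c_2}(x,y_2)\wedge S(y_1,y_2)\wedge S(x,x')\to T_{\delta_0(c_1,c_2)}(x',y_1) \tag{m4}
\end{align}

A \emph{walk} of length $\ell$ in a database $B$ is a sequence $x_0,\dots,x_\ell$ of constants such that $\First(x_0)$ and all $S(x_i,x_{i+1})$ are in $B$. It \emph{spells} $u_0\cdots u_\ell$ if all $K_{u_i}(x_i)$ are in $B$. A walk may spell several words or none. We call $B$ \emph{layered} if all walks ending in the same constant $x$ have the same length, which we then denote by $d(x)$.

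\begin{lemma}
\label{lem:machine}
Let $u=u_0\cdots u_\ell$.
\begin{enumerate}
\item[(i)] If $B\models\Pi_M$ and a walk $x_0,\dots,x_\ell$ in $B$ spells $u$, then $T_{\gamma_u(t,i)}(x_t,x_i)\in B$ whenever $t+i\le\ell$.
\item[(ii)] Suppose that $B$ is layered, has no $T$-facts, and its walks spell only prefixes of $u$. Then, for every fact $T_c(x,y)$ in the closure of $B$ under $\Pi_M$, both $d(x)$ and $d(y)$ are defined, $d(x)+d(y)\le\ell$, and $c=\gamma_u(d(x),d(y))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Rules (m1) and (m2) give the facts for $t=0$. Rules (m3) and (m4) give those for $t+1$ from those for $t$.

(ii) We use induction on derivations, proving also that if $d(x)=0$ then $y$ ends a walk that spells a word. The claim is clear for (m1). In (m2) we have $d(x)=0$, so $y$ ends a walk that spells a word. Hence $y'$ ends a walk that spells a word with last letter $a$. This word is a prefix of $u$, so $1\le d(y')\le\ell$ and $a=u_{d(y')}$.

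In (m3), the numbers $d(y_1),d(y_2),d(y_3)$ are consecutive and $d(x')=d(x)+1>0$. Thus $d(x')+d(y_2)=d(x)+d(y_3)\le\ell$, and the content is correct by the definition of $\delta$. Rule (m4) is treated in the same way, with $d(y_1)=0$.
\end{proof}

\subsection{The dependencies $\Sigma_g$}

\begin{lemma}
\label{lem:clock}
For every bound $g$ there are a machine $M_g$ with one input letter $a$ and a polynomial $\pi$ such that the set $\Lambda=\{\ell\mid M_g\text{ approves }a^{\ell+1}\}$ satisfies, for all $n$,
\[
|\Lambda\cap[0,n]|\;\le\; g(n)\;\le\;|\Lambda\cap[0,\pi(n)]|.
\]
The machine can be computed from a polynomial-time program for $g$.
\end{lemma}
\begin{proof}
The machine treats $a$ as a blank and works in rounds $0,1,2,\dots$. In round $r$ it computes $g(r)-g(r-1)$, where $g(-1)=0$. It then spends exactly that many steps on cell $0$ in a marked state, and it uses no marked state otherwise. Round $r$ starts no earlier than time $r$, which gives the first inequality. Rounds $0,\dots,n$ take polynomial time in total, which gives the second.
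\end{proof}

The set $\Sigma_g$ has two parts. Its \emph{static} rules are $\Pi_{M_g}$ and the following:
\begin{align}
&\First(x)\to K_a(x),\qquad S(x,y)\to K_a(y) \tag{s1}\\
&\First(x)\wedge\Last(y)\wedge T_c(y,x)\to\Off(x)\qquad(c\text{ not marked}) \tag{s2}\\
&\Last(x)\wedge\Last(y)\to\Sync(x,y) \tag{s3}\\
&S(x,x')\wedge S(y,y')\wedge\Sync(x',y')\to\Sync(x,y) \tag{s4}\\
&\Off(x)\wedge\Off(y)\to\Sync(x,y) \tag{s5}\\
&\Sync(x,y)\to\Sync(y,x) \tag{s6}
\end{align}
Its \emph{dynamic} rules are:
\begin{align}
&\Need(x)\to\exists v\,\Pick(x,v) \tag{d1}\\
&\First(x)\wedge\First(y)\wedge\Sync(x,y)\wedge\Pick(x,v)\to\Pick(y,v) \tag{d2}\\
&\First(x)\wedge\Pick(x,v)\to\Val(x,v) \tag{d3}\\
&\Val(x,v)\wedge S(x,y)\to\Val(y,v) \tag{d4}\\
&\Val(x,v)\wedge\Last(x)\to\True(v) \tag{d5}\\
&\In_1(h,v)\wedge\In_2(h,w)\wedge\True(v)\wedge\True(w)\to\True(h) \tag{d6}\\
&\True(v)\wedge\First(x)\to\Need(x) \tag{d7}
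\end{align}
We call $\Need$, $\Pick$, $\Val$ and $\True$ \emph{dynamic} predicates, and all others \emph{static}. No dynamic predicate occurs in a static rule, and every dynamic rule has a dynamic head.

Informally, a value is picked at the start of a walk and carried to its end, where it enters a monotone circuit. Walks of equal length must share their values. So must all walks whose length is not in $\Lambda$.

The only rule that is not full is the unary inclusion dependency (d1). Its special edge ends in the second position of $\Pick$. From there one can reach only that position, the second position of $\Val$, and the position of $\True$. Hence $\Sigma_g$ is weakly acyclic.

\subsection{Weak consistency and repair checking}

\begin{theorem}
\label{thm:lower}
For every bound $g$, the problem $\WC(\Sigma_g)$ is $\NP[g]$-hard, and $\RC(\Sigma_g)$ and $\RC^\oplus(\Sigma_g)$ are $\coNP[g]$-hard.
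\end{theorem}
\begin{proof}
Let $L\in\NP[g]$ be given by $p$ and $V$. For an input $z$, put $N=p(|z|)$ and $k=g(N)$.

Represent a tuple $\bar\jmath=(j_1,\dots,j_k)$ by Boolean inputs $v_{i,j}$, for $i\le k$ and $j\le N$, where $v_{i,j}$ is true iff $j=j_i$. On such assignments, each bit of $\bar\jmath$ and its negation are disjunctions of inputs. Take a circuit for $\neg V(z,\cdot)$ and push its negations to the input bits. This gives, in polynomial time, a monotone circuit whose output $o$ is true on the representation of $\bar\jmath$ iff $V(z,\bar\jmath)$ fails.

We use the nodes of this circuit as constants. A gate $h=v\wedge w$ is encoded by $\In_1(h,v)$ and $\In_2(h,w)$. A disjunction $h$ is encoded by $\In_1(h,v)$ and $\In_2(h,v)$ for each of its arguments $v$. Rule (d6) then evaluates the circuit.

By Lemma~\ref{lem:clock}, we can compute in polynomial time $k$ elements $\ell_1<\dots<\ell_k$ of $\Lambda$. For each $i\le k$, take fresh constants $x^i_0,\dots,x^i_{\ell_i}$ and the facts $\First(x^i_0)$, $\Last(x^i_{\ell_i})$ and $S(x^i_t,x^i_{t+1})$ for $t<\ell_i$. Let $\D'$ be the closure of these facts and of the circuit facts under the static rules. It has no dynamic facts, so it is consistent with $\Sigma_g$.

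Since every $\ell_i$ is in $\Lambda$, Lemma~\ref{lem:machine}(ii) shows that $\D'$ has no $\Off$-fact. Thus $\Sync$ relates only constants at equal distance from the ends of their paths. In particular, it does not relate $x^i_0$ and $x^{i'}_0$ for $i\ne i'$.

Let $\D$ consist of $\D'$, all facts
\[
\Need(x^i_0),\qquad\Pick(x^i_0,v_{i,j}),\qquad\Val(x^i_t,v_{i,j})\qquad(i\le k,\ j\le N,\ t\le\ell_i),
\]
and the facts $\True(h)$ for all nodes $h\neq o$.

Suppose that $V(z,\bar\jmath)$ holds. Add to $\D'$ the facts $\Need(x^i_0)$, $\Pick(x^i_0,v_{i,j_i})$ and $\Val(x^i_t,v_{i,j_i})$, together with $\True(h)$ for the nodes $h$ that are true on $\bar\jmath$. The result is a consistent subset of $\D$.

Conversely, let $J$ be consistent with $\D'\subsetneq J\subseteq\D$. Then $J$ has a dynamic fact, and by (d1) and (d3)--(d5) it has a $\True$-fact. By (d7) it contains every $\Need(x^i_0)$. Hence, for every $i$, it contains some $\Pick(x^i_0,v_{i,j_i})$ and therefore $\True(v_{i,j_i})$. By (d6) it contains $\True(h)$ for every node $h$ that is true on $\bar\jmath=(j_1,\dots,j_k)$. As $\True(o)\notin\D$, the predicate $V(z,\bar\jmath)$ holds.

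So $z\in L$ iff $\D'$ is not a repair of $\tup{\Sigma_g,\D}$, iff $\D'\cup\{\Need(x^1_0)\}$ is weakly consistent with $\tup{\Sigma_g,\D}$. The claim for $\RC^\oplus$ follows from Proposition~\ref{pro:sym}.
\end{proof}

\section{Checking weak consistency}
\label{sec:wc}

We now show that no input, well-formed or not, requires more nondeterminism than the inputs above. Fix $\D'\subseteq\D$, and let $n$ be the number of constants in $\D$. Write $\cl$ for the closure under the full rules of $\Sigma_g$, and put $B=\cl(\D')$. Adding dynamic facts to $\D'$ does not change the static facts of its closure.

Join two constants $x,y$ of $\D$ by an edge if $\First(x)$, $\First(y)$ and $\Sync(x,y)$ are in $B$. By (s6), this graph is undirected. Its connected components are called \emph{blocks}. A constant is \emph{live} if it starts a walk in $B$ that ends in some $y$ with $\Last(y)\in B$. A block is live if it contains a live constant.

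\begin{lemma}
\label{lem:blocks}
There are at most $g(n)+1$ live blocks.
\end{lemma}
\begin{proof}
For a live constant $x$, let $\ell(x)<n$ be the length of a shortest walk from $x$ to a constant in $\Last$. If $\ell(x)=\ell(y)$, then $\Sync(x,y)\in B$ by (s3) and (s4), so $x$ and $y$ are in one block.

If $\ell(x)\notin\Lambda$, then by (s1) the walk spells a word that $M_g$ does not approve. Lemma~\ref{lem:machine}(i) and (s2) give $\Off(x)\in B$. By (s5), all such constants are in one block. Hence there are at most $|\Lambda\cap[0,n]|+1\le g(n)+1$ live blocks.
\end{proof}

The choices in the other blocks do not interact. For a constant $x$ in a block $C$ that is not live, and any constant $v$, let
\[
E(x,v)=\{\Pick(y,v)\mid y\in C\}\cup\{\Val(y,v)\mid y\text{ ends a walk in $B$ that starts in }C\}.
\]

\begin{lemma}
\label{lem:dead}
Let $Y=\cl(Y)$ have the same static facts as $B$. Then the union of $Y$ with any family of sets $E(x,v)$ satisfies all full rules of $\Sigma_g$. Moreover, $\cl(Y\cup\{\Pick(x,v)\})=Y\cup E(x,v)$ whenever the block of $x$ is not live.
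\end{lemma}
\begin{proof}
Only (d2)--(d5) have $\Pick$ or $\Val$ in their bodies, and each of these bodies has exactly one dynamic atom. It therefore suffices to consider one set $E(x,v)$ at a time. It is closed under (d2)--(d4) by definition. Rule (d5) does not apply to its facts, because the block is not live. Finally, (d2)--(d4) derive all of $E(x,v)$ from $\Pick(x,v)$.
\end{proof}

These lemmas lead to the following nondeterministic algorithm.
\begin{enumerate}
\item For each live block $C$, guess at most one fact $\Pick(x,v)\in\D$ with $x\in C$. Let $G$ be the set of guessed facts.
\item Compute $Y=\cl(\D'\cup G)$, and reject if $Y\not\subseteq\D$.
\item Call $x$ \emph{pending} if $Y$ contains $\Need(x)$ but no fact $\Pick(x,v)$. Accept iff every pending $x$ lies in a block that is not live and has some $v$ with $E(x,v)\subseteq\D$.
\end{enumerate}

\begin{theorem}
\label{thm:wc}
For every bound $g$, the problem $\WC(\Sigma_g)$ is $\NP[g]$-complete.
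\end{theorem}
\begin{proof}
The algorithm runs in polynomial time, and by Lemma~\ref{lem:blocks} it guesses at most $g(n)+1$ facts of $\D$. By Theorem~\ref{thm:lower}, it remains to prove that it is correct.

Suppose that it accepts. For each pending $x$, add to $Y$ one set $E(x,v)\subseteq\D$. The result lies between $\D'$ and $\D$, and it satisfies the full rules by Lemma~\ref{lem:dead}. No $\Need$-fact was added, so it also satisfies (d1).

Conversely, let $J$ be consistent with $\D'\subseteq J\subseteq\D$. For each live block $C$, guess a fact $\Pick(x,v)\in J$ with $x\in C$ if there is one. Then $Y\subseteq J\subseteq\D$. Let $x$ be pending. By (d1), $J$ contains some $\Pick(x,v)$. If the block of $x$ were live, a fact would have been guessed for it. Rule (d2) would then have copied the guessed value to $x$, so $x$ would not be pending. Hence the block is not live, and $E(x,v)\subseteq\cl(Y\cup\{\Pick(x,v)\})\subseteq J$. The algorithm accepts.
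\end{proof}

\section{Repair checking}
\label{sec:rc}

The upper bound for weak consistency transfers to both notions of repair.

\begin{theorem}
\label{thm:rc}
For every bound $g$, the problems $\RC(\Sigma_g)$ and $\RC^\oplus(\Sigma_g)$ are $\coNP[g]$-complete.
\end{theorem}
\begin{proof}
Hardness is Theorem~\ref{thm:lower}. Consistency of the candidate can be tested in polynomial time. By Proposition~\ref{pro:sym}, a consistent candidate can be refuted by guessing one fact and running the algorithm of Section~\ref{sec:wc} once. So the complements of both problems are in $\NP[g]$.
\end{proof}

For example, $g(n)=\lceil\log_2(n+2)\rceil$ gives a repair-checking problem that is complete for the complement of $\beta_2\PT$, and is thus solvable in time $n^{O(\log n)}$. To obtain an intermediate problem from $\PT\ne\NP$ alone, we choose $g$ by Ladner's method \cite{L75}.

\begin{lemma}
\label{lem:ladner}
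Assume $\PT\neq\NP$, and let $A_1,\dots,A_m$, with $m\ge1$, be decidable languages outside $\PT$. There is a bound $g$ such that $\NP[g]\neq\PT$ and no $A_j$ has a polynomial-time Turing reduction to a problem in $\NP[g]$.
\end{lemma}
\begin{proof}
Let $\Sat_g$ be the set of pairs $(C,1^N)$ such that $N\ge2$ and $C$ is a satisfiable Boolean circuit with at most $g(N)\lceil\log_2N\rceil$ inputs. Translating verifiers into circuits shows that $\Sat_g$ is $\NP[g]$-complete. It is in P if $g$ is eventually constant, and it is NP-hard if $n-g(n)$ is bounded above.

Enumerate effectively the clocked polynomial-time algorithms, and also the pairs formed by a clocked polynomial-time oracle algorithm and an index $j\le m$. It suffices to meet the following requirements.
\begin{itemize}
\item $R_{2i}$: the $i$-th algorithm does not decide $\Sat_g$.
\item $R_{2i+1}$: for the $i$-th pair, the algorithm with oracle $\Sat_g$ does not decide $A_j$.
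\end{itemize}
For each requirement, fix a search that goes through all inputs and stops when it finds one on which the algorithm errs. The search decides $A_j$ by a fixed procedure and $\Sat_g$ by brute force. It obtains each value $g(N)$ by a query written in unary, so its first $n$ steps depend only on $g(0),\dots,g(n)$.

Put $g(0)=1$ and $r(0)=0$. Given the values up to $n$, run the search for $R_{r(n)}$ for $n$ steps. Put $r(n+1)=r(n)+1$ if it stops, and $r(n+1)=r(n)$ otherwise. Put $g(n+1)=g(n)+1$ if $r(n)$ is even, and $g(n+1)=g(n)$ otherwise. Then $g$ is a bound.

Suppose that $r$ is eventually constant. Then the corresponding search never stops, so its algorithm never errs. If the final value is even, $\Sat_g$ is both NP-hard and in P. If it is odd, $\Sat_g$ is in P, and hence so is some $A_j$. Both cases contradict the assumptions. Therefore every search stops, and all requirements are met.
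\end{proof}

\begin{corollary}
\label{cor:nodich}
Assume $\PT\neq\NP$. Consider the weakly acyclic sets $\Sigma$ formed by full TGDs and one unary inclusion dependency, over predicates of arity at most two.
\begin{enumerate}
\item[(a)] For some such $\Sigma$, the problem $\RC(\Sigma)$ is in $\coNP\setminus\PT$, the problem $\WC(\Sigma)$ is in $\NP\setminus\PT$, and neither is NP-hard or coNP-hard under polynomial-time Turing reductions.
\item[(b)] The problems $\RC(\Sigma)$ fall into infinitely many polynomial-time Turing degrees.
\item[(c)] It is undecidable, given $\Sigma$, whether $\RC(\Sigma)$ is in $\PT$.
\end{enumerate}
The same statements hold with $\RC^\oplus$ in place of $\RC$.
\end{corollary}
\begin{proof}
We use Theorems~\ref{thm:wc} and~\ref{thm:rc} throughout. For (a), apply Lemma~\ref{lem:ladner} with $A_1=\mathrm{SAT}$. For (b), start from (a) and apply the lemma repeatedly, taking as $A_1,\dots,A_m$ the repair-checking problems obtained so far.

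For (c), let $H$ be a Turing machine, and let $t\le\infty$ be its running time on the empty input. The function $g(n)=1+\max(0,n-t)$ is a bound, and $\Sigma_g$ is computable from $H$. If $H$ halts, then $\NP[g]=\NP$. Otherwise $\NP[g]=\PT$.
\end{proof}

One might hope to represent every coNP language by repair checking. This is unlikely to be possible. Let EE and NEE be deterministic and nondeterministic double-exponential time. Bellare and Goldwasser \cite{BG94} proved that, if $\mathrm{EE}\ne\mathrm{NEE}$, some $L\in\NP$ has no NP witness relation whose witnesses can be found in polynomial time with oracle $L$. Such an $L$ is not in P.

\begin{proposition}
\label{pro:barrier}
If $\mathrm{EE}\neq\mathrm{NEE}$, some nontrivial language in $\coNP$ is not equivalent to $\RC(\Sigma)$ for any set $\Sigma$ of TGDs.
\end{proposition}
\begin{proof}
If a consistent $\D'\subseteq\D$ is not a repair, a witness is a consistent $J$ with $\D'\subsetneq J\subseteq\D$. One can be found with oracle $\RC(\Sigma)$: delete facts of $\D\setminus\D'$ for as long as $\D'$ remains a non-repair. The final database contains a witness. It equals that witness, since otherwise a further fact could be deleted. All other negative instances are recognizable in polynomial time and need no witness.

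Let $L$ be the language of Bellare and Goldwasser, and suppose that its complement is equivalent to $\RC(\Sigma)$. One reduction turns the witnesses above into an NP witness relation for $L$. The other lets us find them with oracle $L$, a contradiction.
\end{proof}

\section{Query entailment}
\label{sec:qe}

Instance checking is in coNP for full TGDs, and in $\Pi^p_2$ for arbitrary TGDs \cite{CFK12,MR22}. In contrast with Proposition~\ref{pro:barrier}, every complexity allowed by these upper bounds occurs.

\begin{theorem}
\label{thm:ic}
For every nontrivial language $A\in\Pi^p_2$, there are a weakly acyclic set $\Sigma$ of TGDs, over predicates of arity at most two, and a fact $\alpha$ such that $\IC(\Sigma,\alpha)$ is equivalent to $A$. If $A\in\coNP$, all TGDs in $\Sigma$ can be chosen full.
\end{theorem}

The rest of this section proves the theorem. Let $L\subseteq\{0,1\}^*$ be the complement of $A$, and write
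\[
z\in L\iff\exists w\in\{0,1\}^{p(|z|)}\ \forall v\in\{0,1\}^{p(|z|)}\ V(z,w,v),
\]
with $p$ a polynomial and $V$ decidable in polynomial time. If $A\in\coNP$, we choose $V$ independent of $v$, and we speak of the \emph{full case}.

\subsection{The dependencies}

We use a machine $M$ with input alphabet $\{0,1,\#\}\times\{0,1\}\times\{0,1\}$, and write its input words as triples $(s,w,v)$ of tracks of equal length. The machine looks for the first $\#$ in $s$ and lets $z$ be the word before it. It evaluates $V$ on $z$ and the first $p(|z|)$ bits of the other two tracks. It then stays on cell $0$ forever, in a marked state iff $V$ holds. It uses no marked state earlier.

We arrange that this final phase begins at a time $\tau(z)>|z|+p(|z|)$ that depends only on $z$. For instance, $M$ can build a circuit for $V(z,\cdot,\cdot)$ and evaluate it with head movements that do not depend on the values of the gates. The function $\tau$ is polynomially bounded and computable in polynomial time.

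Call $s$ \emph{good for $z$} if it begins with $z\#$ and $|s|>\tau(z)$. Every extension of an approved word is approved, and
\begin{equation}
\label{eq:good}
\exists w\,\forall v\ \big(M\text{ approves }(s,w,v)\big)\iff s\text{ is good for some }z\in L.
\end{equation}

Below, $a,a'$ range over $\{0,1,\#\}$, the indices $b,b',e$ over $\{0,1\}$, and $c$ over cell contents. There are three kinds of predicates:
\begin{itemize}
\item the \emph{base} predicates $\First$, $S$, $\Lab_{a,b}$, $F_e$, $\Eq$, $\Lt$, and the nullary $\Amb$ and $Z$;
\item the \emph{upper} predicates $\Pick$, $K_{(a,b,e)}$ and $T_c$;
\item the nullary \emph{switches} $\Audit$ and $\Run$.
\end{itemize}
The queried fact is $\alpha=\Audit$. The intended inputs omit $Z$, so that on them a rule with head $Z$ acts as a denial. The fact $\Amb$ signals that both values of some bit are present.

Let $\Gamma_0$ consist of the rules
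\begin{align}
&\First(x)\wedge\First(y)\to\Eq(x,y) \tag{e1}\\
&\Eq(x,y)\wedge S(x,x')\wedge S(y,y')\to\Eq(x',y') \tag{e2}\\
&\Eq(x,y)\wedge\Lab_{a,0}(x)\wedge\Lab_{a',1}(y)\to\Amb \tag{e3}
\end{align}
and put $\Gr=\Gamma_0\cup\{\Amb\to Z\}$. The set $\Ga$ consists of $\Gamma_0$, the \emph{tests}
\begin{align}
&\Eq(x,y)\wedge S(y,y')\to\Lt(x,y'),\qquad \Lt(x,y)\wedge S(y,y')\to\Lt(x,y') \tag{t1}\\
&\Lt(x,x)\to Z \tag{t2}\\
&\Eq(x,y)\wedge\Lab_{a,b}(x)\wedge\Lab_{a',b'}(y)\to Z\qquad(a\neq a') \tag{t3}\\
&F_0(y)\wedge F_1(y)\to Z \tag{t4}\\
&\Pick(x,y)\wedge F_0(y)\wedge\Pick(x,y')\wedge F_1(y')\to\Amb \tag{t5}\\
&Z\to\Amb \tag{t6}
\end{align}
and the \emph{filling rules}
\begin{align}
&\Amb\wedge\Lab_{a,b}(x)\to\Lab_{a,1-b}(x) \tag{f1}\\
&\Amb\wedge\Lab_{a,b}(x)\to K_{(a,b,e)}(x) \tag{f2}\\
&\Amb\wedge\Node(x)\wedge\Node(y)\to T_c(x,y) \tag{f3}\\
&\Amb\to\exists y\,F_e(y) \tag{f4}\\
&\Amb\wedge\Lab_{a,b}(x)\wedge F_e(y)\to\Pick(x,y) \tag{f5}\\
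&\Amb\wedge\Lab_{a,b}(x)\wedge\Pick(x',y)\to\Pick(x,y) \tag{f6}
\end{align}
Here $\Node(x)$ stands for either $\First(x)$ or $S(x',x)$ with $x'$ fresh, so (f3) represents four rules for each $c$. Every head variable of $\Pi_M$ occurs in the body in one of these two forms. Hence a database that contains $\Amb$ and satisfies (f3) also satisfies $\Pi_M$.

The set $\Gb$ consists of $\Pi_M$ and
\begin{align}
&\Lab_{a,b}(x)\to\exists y\,\Pick(x,y) \tag{b1}\\
&\Lab_{a,b}(x)\wedge\Pick(x,y)\wedge F_e(y)\to K_{(a,b,e)}(x) \tag{b2}\\
&\First(x)\wedge T_c(y,x)\to Z\qquad(c\text{ marked}) \tag{b3}
\end{align}
In the full case, we replace (b2) by $\Lab_{a,b}(x)\to K_{(a,b,0)}(x)$, and we drop the predicates $\Pick,F_0,F_1$ and all other rules that mention them.

Finally, $\Sigma$ contains:
\begin{itemize}
\item the rules of $\Ga$, with $\Audit$ added to their bodies;
\item the rules of $\Gr$, with $\Run$ added to their bodies;
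\item the rules of $\Gb$, with $\Audit\wedge\Run$ added to their bodies;
\item the rule $\Run\wedge U(\bar x)\to\Audit$ for every upper predicate $U$.
\end{itemize}
All special edges lead from a predicate $\Lab_{a,b}$ to the second position of $\Pick$, and the only edge leaving that position is a loop that is not special. So $\Sigma$ is weakly acyclic. In the full case, all its rules are full.

\subsection{Repairs that omit the queried fact}

Given a database $\D$, put $\D_0=\D\setminus\{\Audit,\Run\}$. A \emph{completion} of a set $X\subseteq\D_0$ is a set $Y$ with $X\subseteq Y\subseteq\D_0$ that satisfies $\Ga\cup\Gr\cup\Gb$. A \emph{blocker} is a set of base facts of $\D_0$ that satisfies $\Gr$ and has no completion.

\begin{lemma}
\label{lem:switch}
If $\Audit\notin\D$ or $\D_0\not\models\Ga$, then $\Audit$ is not entailed. Otherwise, $\Audit$ fails to be entailed iff $\Run\in\D$ and there is a blocker.
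\end{lemma}
\begin{proof}
The case $\Audit\notin\D$ is trivial, so let $\Audit\in\D$. Every rule of $\Sigma$ has a switch in its body, so $\D_0$ is consistent and extends to a repair. If $\D_0\not\models\Ga$, this repair omits $\Audit$.

Now let $\D_0\models\Ga$, so that $\D_0\cup\{\Audit\}$ is consistent. By maximality, a repair $R$ that omits $\Audit$ must contain $\Run$. It therefore has no upper facts, and $X=R\setminus\{\Run\}$ satisfies $\Gr$. A completion $Y$ of $X$ would give the larger consistent set $Y\cup\{\Audit,\Run\}$. So $X$ is a blocker.

Conversely, if $\Run\in\D$ and $X$ is a blocker, then $X\cup\{\Run\}$ is consistent and extends to a repair $R$. If $R$ contained $\Audit$, then $R\cap\D_0$ would be a completion of $X$.
\end{proof}

In the next two lemmas we assume $\D_0\models\Ga$. A constant $x$ is \emph{labelled} in a set if the set contains some fact $\Lab_{a,b}(x)$. A \emph{value for $x$} is a constant $y$ with $\Pick(x,y)\in\D_0$. A value $y$ has \emph{flag} $e$ if $F_e(y)\in\D_0$, and it is \emph{blank} if it has no flag. In the full case there are no values, and the steps that select them are skipped.

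\begin{lemma}
\label{lem:easy}
If $Z\in\D_0$ or $\Amb\notin\D_0$, the existence of a blocker is decidable in polynomial time.
\end{lemma}
\begin{proof}
Suppose that $Z\in\D_0$. Then $\D_0$ satisfies $\Gr$ and (b3), and $\Amb\in\D_0$ by (t6). It satisfies $\Pi_M$ by (f3), rule (b1) by (f4) and (f5), and rule (b2) by (f2). So $\D_0$ is a completion of each of its subsets, and there is no blocker.

Suppose that $\Amb\notin\D_0$, and let $X^*$ be the set of all base facts of $\D_0$. Each rule of $\Ga\cup\Gr$ either has $\Amb$ in its body, or is a full rule with a base head that holds in $\D_0$. Hence every set between $X^*$ and $\D_0$ satisfies $\Ga\cup\Gr$. A completion of $X^*$ also completes every subset of $X^*$. Thus there is a blocker iff no set between $X^*$ and $\D_0$ satisfies $\Gb$.

If some labelled constant has no value, there is no such set, by (b1). Otherwise, select one fact $\Pick(x,y)\in\D_0$ for each labelled $x$, with $y$ blank if possible. Let $Y^*$ be the closure of $X^*$ and the selected facts under the full rules of $\Gb$. If $Y^*\subseteq\D_0$, it is a completion of $X^*$.

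By (t5), the two flags do not both occur among the values for one constant. So, if the value selected for $x$ has flag $e$, then every value for $x$ has flag $e$. It follows that every completion of $X^*$ contains the $K$-facts of $Y^*$, and hence all the facts derived from them. Therefore $X^*$ has a completion iff $Y^*\subseteq\D_0$.
\end{proof}

It remains to consider the case $\Amb\in\D_0$ and $Z\notin\D_0$. By (e1) and (e2), the relation $\Eq$ holds between the ends of any two walks of equal length. If a constant $x$ ended two walks of different lengths, (t1) would give $\Lt(x,x)$, contradicting (t2). So $\D_0$ is layered.

A walk $x_0,\dots,x_\ell$ \emph{carries} the pair of tracks $(s,w)$ if all facts $\Lab_{s_i,w_i}(x_i)$ are present. By (t3), the first tracks carried by walks in $\D_0$ are all prefixes of the longest one. We denote it by $s$, taking $s$ empty if no walk carries a pair. Since $\D_0$ is layered, $s$ is computable in polynomial time.

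\begin{lemma}
\label{lem:main}
Let $\Amb\in\D_0$ and $Z\notin\D_0$. There is a blocker iff no value is blank and $s$ is good for some $z\in L$.
\end{lemma}
\begin{proof}
Suppose that no value is blank and $s$ is good for some $z\in L$. By \eqref{eq:good}, there is $w$ such that $M$ approves $(s,w,v)$ for all $v$. By (f1), some walk $x_0,\dots,x_\ell$ in $\D_0$ carries $(s,w)$. Its constants are distinct, as $\D_0$ is layered. Let $X$ consist of
\[
\First(x_0),\qquad S(x_i,x_{i+1})\ \ (i<\ell),\qquad\Lab_{s_i,w_i}(x_i),\ \Eq(x_i,x_i)\ \ (i\le\ell),
\]
and all $F_0$-facts and $F_1$-facts of $\D_0$. Then $X\subseteq\D_0$ and $X\models\Gr$. In any completion of $X$, rules (b1) and (b2) force the walk to spell some word $(s,w,v)$, because every value has a flag. By Lemma~\ref{lem:machine}(i) and (b3), the completion contains $Z$, which is impossible. So $X$ is a blocker.

For the converse, suppose that some value is blank or that $s$ is not good for any $z\in L$. Let $X$ be a set of base facts of $\D_0$ that satisfies $\Gr$. We construct a completion. Since $Z\notin X$, we have $\Amb\notin X$.

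Select one fact $\Pick(x,y)\in\D_0$ for each $x$ labelled in $X$; this is possible by (f4) and (f5). Let $Y$ be the closure, under (b2) and $\Pi_M$, of $X$, the selected facts, and the $\Lt$-facts of $\D_0$. By (f2) and (f3), we have $Y\subseteq\D_0$. Whatever the selection, $Y$ satisfies every rule except possibly (b3):
\begin{itemize}
\item $\Gr$ holds because $Y$ agrees with $X$ on its predicates;
\item (t1) holds because $Y$ has all $\Lt$-facts of $\D_0$;
\item the bodies of (t2)--(t4) have no match even in $\D_0$;
\item the body of (t5) has no match, since each constant has at most one selected value, and by (t4) no value has both flags;
\item (t6) and the filling rules hold because $Y$ contains neither $Z$ nor $\Amb$;
\item (b1), (b2) and $\Pi_M$ hold by construction.
\end{itemize}
We now make the selection so that the body of (b3) has no match.

If some value $y$ is blank, then (f6) allows us to select $y$ for every labelled constant. In this case $Y$ has no $K$-facts, and hence no $T$-facts. If $s$ is empty, no constant in $\First$ is labelled, so again $Y$ has no $T$-facts.

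In the remaining case, $s$ is nonempty and not good for any $z\in L$. Since $X\models\Gamma_0$ and $\Amb\notin X$, all pairs carried by walks in $X$ are prefixes of a single pair $(s,w)$. By \eqref{eq:good}, there is $v$ such that $M$ does not approve $(s,w,v)$. In the full case we can take $v=0\cdots0$. For each labelled $x$ such that $d(x)$ is defined and less than $|s|$, select a value whose only flag is $v_{d(x)}$. Such a value exists by (f4), (f5) and (t4). Select arbitrary values for the other labelled constants.

The walks in $Y$ then spell only prefixes of $(s,w,v)$. By Lemma~\ref{lem:machine}(ii), a match of the body of (b3) would mean that $M$ approves a prefix of $(s,w,v)$. It would then approve $(s,w,v)$ itself, a contradiction. So $Y$ is a completion of $X$.
\end{proof}

\subsection{The reductions}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
We first reduce $\IC(\Sigma,\Audit)$ to $A$. Given $\D$, Lemmas~\ref{lem:switch}--\ref{lem:main} allow us, in polynomial time, either to decide whether $\Audit$ is entailed, or to compute a word $z$ such that $\Audit$ is entailed iff $z\notin L$. In the first case we output a fixed member or nonmember of $A$, as appropriate. In the second case we output $z$.

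For the other reduction, given $z$, put $\ell=\tau(z)$ and pad $z$ with $\#$ to a word $s$ of length $\ell+1$. With pairwise distinct constants, take the facts
\[
\Amb,\quad\First(x_0),\quad S(x_i,x_{i+1})\ \ (i<\ell),\quad\Lab_{s_i,0}(x_i)\ \ (i\le\ell),\quad F_0(y_0),\quad F_1(y_1),
\]
omitting the last two in the full case. Let $\D_0$ be their closure under the full rules of $\Ga$, and let $\D=\D_0\cup\{\Audit,\Run\}$.

Then $\D_0\models\Ga$. In $\D_0$, the relation $\Eq$ is the identity on the path and $\Lt$ is its strict order. So (t2)--(t4) never apply, and $Z\notin\D_0$. No constant other than $y_0$ and $y_1$ is a value, so no value is blank. The word $s$ is good for $z$ and for no other word. By Lemmas~\ref{lem:switch} and~\ref{lem:main}, $\Audit$ is entailed iff $z\notin L$, that is, iff $z\in A$.
\end{proof}

If $\PT\ne\NP$, Ladner's theorem \cite{L75} provides a language in $\coNP\setminus\PT$ that is not coNP-complete. Applying Theorem~\ref{thm:ic} to it gives the following.

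\begin{corollary}
If $\PT\neq\NP$, there are a set $\Sigma$ of full TGDs and a fact $\alpha$ such that $\IC(\Sigma,\alpha)$ is in $\coNP\setminus\PT$ and is not coNP-complete.
\end{corollary}

A fact holds in all repairs iff it holds in their intersection. The theorem and its corollary therefore apply to both entailment semantics of \cite{MR22}.

\section{Conclusions}
\label{sec:concl}

Unless $\PT=\NP$, fixed sets of TGDs cannot be divided into tractable and NP-hard ones under tuple-deletion semantics. For repair checking and weak consistency, one unary inclusion dependency added to full TGDs produces a complete problem for every class $\coNP[g]$ and $\NP[g]$, respectively. For instance checking, full and weakly acyclic TGDs attain every complexity that their upper bounds allow.

We have not characterized the degrees of repair checking exactly. They include those of Theorem~\ref{thm:rc}, and they are limited by the search procedure in Proposition~\ref{pro:barrier}. It would be interesting to know whether a problem such as graph isomorphism is equivalent to weak consistency for a set of TGDs.

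Our constructions rely on recursive rules that are not guarded. They thus do not exclude dichotomies for guarded TGDs, or for functional and inclusion dependencies. Finally, Theorem~\ref{thm:ic} uses the fact that repairs cannot insert tuples, and we do not claim it for symmetric-difference repairs.

\begin{thebibliography}{99}
\small

\bibitem{AK09} F.~N. Afrati and P.~G. Kolaitis. Repair checking in inconsistent databases: algorithms and complexity. In \emph{Proc.\ ICDT}, pages 31--41, 2009.

\bibitem{ABC99} M.~Arenas, L.~Bertossi, and J.~Chomicki. Consistent query answers in inconsistent databases. In \emph{Proc.\ PODS}, pages 68--79, 1999.

\bibitem{BG94} M.~Bellare and S.~Goldwasser. The complexity of decision versus search. \emph{SIAM J. Comput.}, 23(1), 1994.

\bibitem{BG08} M.~Bodirsky and M.~Grohe. Non-dichotomies in constraint satisfaction complexity. In \emph{Proc.\ ICALP}, 2008.

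\bibitem{BGP25a} M.~Bodirsky and S.~Guzm\'an-Pro. A CSP approach to graph sandwich problems. arXiv:2510.09128, 2025.

\bibitem{BGP25b} M.~Bodirsky and S.~Guzm\'an-Pro. On the computational power of extensional ESO. arXiv:2511.08515, 2025.

\bibitem{CC97} L.~Cai and J.~Chen. On the amount of nondeterminism and the power of verifying. \emph{SIAM J. Comput.}, 26(3), 1997.

\bibitem{CFK12} B.~ten Cate, G.~Fontaine, and P.~G. Kolaitis. On the data complexity of consistent query answering. In \emph{Proc.\ ICDT}, 2012.

\bibitem{CTW08} Y.~Chen, M.~Thurley, and M.~Weyer. Understanding the complexity of induced subgraph isomorphisms. In \emph{Proc.\ ICALP}, 2008.

\bibitem{CM05} J.~Chomicki and J.~Marcinkowski. Minimal-change integrity maintenance using tuple deletions. \emph{Inf.\ Comput.}, 197(1--2), 2005.

\bibitem{DEGV01} E.~Dantsin, T.~Eiter, G.~Gottlob, and A.~Voronkov. Complexity and expressive power of logic programming. \emph{ACM Comput.\ Surv.}, 33(3), 2001.

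\bibitem{FKMP05} R.~Fagin, P.~G. Kolaitis, R.~J. Miller, and L.~Popa. Data exchange: semantics and query answering. \emph{Theor.\ Comput.\ Sci.}, 336(1), 2005.

\bibitem{FV98} T.~Feder and M.~Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: a study through Datalog and group theory. \emph{SIAM J. Comput.}, 28(1), 1998.

\bibitem{F15} G.~Fontaine. Why is it hard to obtain a dichotomy for consistent query answering? \emph{ACM Trans.\ Comput.\ Log.}, 16(1), 2015.

\bibitem{HH19} M.~Hannula and L.~Hella. Complexity thresholds in inclusion logic. arXiv:1903.10706, 2019.

\bibitem{HLPW17} A.~Hernich, C.~Lutz, F.~Papacchini, and F.~Wolter. Dichotomies in ontology-mediated querying with the guarded fragment. In \emph{Proc.\ PODS}, 2017.

\bibitem{KF80} C.~M.~R. Kintala and P.~C. Fischer. Refining nondeterminism in relativized polynomial-time bounded computations. \emph{SIAM J. Comput.}, 9(1), 1980.

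\bibitem{KW17} P.~Koutris and J.~Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. \emph{ACM Trans.\ Database Syst.}, 42(2), 2017.

\bibitem{L75} R.~E. Ladner. On the structure of polynomial time reducibility. \emph{J. ACM}, 22(1), 1975.

\bibitem{LW15} C.~Lutz and F.~Wolter. On the relationship between consistent query answering and constraint satisfaction problems. In \emph{Proc.\ ICDT}, 2015.

\bibitem{MR22} L.~Marconi and R.~Rosati. Consistent query answering for expressive constraints under tuple-deletion semantics. arXiv preprint, July 2022.

\bibitem{MR24} L.~Marconi and R.~Rosati. Consistent query answering for existential rules with closed predicates. arXiv:2401.05743, 2024.

\bibitem{SC10} S.~Staworko and J.~Chomicki. Consistent query answers in the presence of universal constraints. \emph{Inf.\ Syst.}, 35(1), 2010.

\end{thebibliography}

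\end{document}
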